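\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\RS}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Hyp}{\mathscr{H}}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\cid}{\textup{\textsf{(id)}}}
\newcommand{\csh}{\textup{\textsf{(shift)}}}
\newcommand{\cdi}{\textup{\textsf{(dil)}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
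\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\quo}{quo}

\title{On matrices with iterated displacement structure:\\
subquadratic algorithms and Birkhoff interpolation of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ linear system of bounded displacement rank can be solved in
quasi-linear time. When the rank becomes small only after several applications
of a displacement operator, the best exact method available has been
Wiedemann's, which is quadratic. We give randomized subquadratic algorithms for
determinants and nonsingular systems in this situation. The operator is a
product of Sylvester operators $A\mapsto MA-A\sigma^k(N)$ for $0\le k\le r$,
where $r$ is fixed, $M$ and $N$ are diagonal matrices of Cauchy nodes, and
$\sigma$ is the identity, a shift, or a dilation of large multiplicative order.
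The field must be large enough and of zero or large characteristic. For bounded
displacement rank the cost is $\sO(n^{3-4/(\omega+1)})\subset O(n^{1.82})$ field
operations, where $\omega$ is the exponent of matrix multiplication. It drops to
$\sO(n^{2-1/\omega})\subset O(n^{1.58})$ when an explicit leading part of the
matrix has bounded corank. Under the same assumptions on the field and on
$\sigma$, the second bound holds for Birkhoff interpolation with derivatives of
bounded order at arbitrary distinct nodes, for Izergin--Korepin determinants, and
for permanents of Cauchy matrices. The main tool is a lemma showing that
structured block Krylov projections, which usually require generic input,
succeed for every pair of matrices satisfying a Weyl, shift or $q$-commutation
relation up to small rank.
\end{abstract}

\section{Introduction}

Toeplitz, Vandermonde and Cauchy systems can be solved in quasi-linear time
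because a displacement operator maps their matrices to matrices of small rank.
This property is fragile. It is lost if one squares the entries of a Cauchy
matrix, adds $\diag(0,1,\dots,n-1)$ to a Toeplitz matrix, or leaves gaps among
the derivatives prescribed in a Hermite interpolation problem. In each of these
cases the rank does become small after \emph{several} applications of the
operator. We show that this weaker property is enough to solve systems in
subquadratic time.

\smallskip\noindent{\bf Iterated displacement operators.}
Let $\F$ be a field. For $M,N\in\F^{n\times n}$, the Sylvester operator is
$\nabla_{M,N}(A)=MA-AN$. Fix an integer $r\ge1$, and let $\sigma$ be one of
\[
\cid\ \ \sigma(x)=x,\qquad
\csh\ \ \sigma(x)=x+c,\ c\ne0,\qquad
\cdi\ \ \sigma(x)=qx,\ q\ne0,1.
\]
Up to a translation of the variable, these are all the invertible affine maps.
We study the operator
\begin{equation}\label{eq:L}
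\cL=\nabla_{M,N}\circ\nabla_{M,\sigma(N)}\circ\cdots\circ\nabla_{M,\sigma^r(N)},
\end{equation}
whose $r+1$ factors commute. A \emph{generator of length $\alpha$} of $A$ is a
pair $G,H\in\F^{n\times\alpha}$ with $\cL(A)=GH^T$. The \emph{leading part} of
$A$ is its image under the first $r$ factors of~\eqref{eq:L}. It has the same
generator for the ordinary operator $\nabla_{M,\sigma^r(N)}$.

\smallskip\noindent{\bf Operators of Cauchy type.}
We say that $\cL$ is of \emph{Cauchy type} if $M=\diag(x_i)$ and $N=\diag(y_j)$,
where the $x_i$ are pairwise distinct, the $y_j$ are pairwise distinct,
$x_i\ne\sigma^k(y_j)$ for all $i,j$ and $0\le k\le r$, and, in case \cdi, all
nodes are nonzero. If $g_i$ and $h_j$ are the rows of $G$ and $H$, then $A$ and
its leading part have the respective entries
\begin{equation}\label{eq:entries}
\frac{g_ih_j^T}{(x_i-y_j)(x_i-\sigma(y_j))\cdots(x_i-\sigma^r(y_j))}
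\qquad\text{and}\qquad
\frac{g_ih_j^T}{x_i-\sigma^r(y_j)} .
\end{equation}
Other choices of $M$ and $N$ are reduced to this one in
Proposition~\ref{prop:equiv}.

\smallskip\noindent{\bf Problem statement.}
Given a generator of $A$ of length $\alpha$, with $1\le\alpha\le n$, we consider
two problems.
\begin{description}
\item[\textsf{solve}:] assuming that $A$ is nonsingular, and given $b\in\F^n$,
compute $A^{-1}b$.
\item[\textsf{det}:] compute $\det A$, which may be zero.
\end{description}
Our standing assumption, in which $C_r$ is a large enough constant depending
only on $r$, is
\begin{quote}
$\Hyp$: the characteristic of $\F$ is zero or greater than $rn$; $\F$ has at
least $C_rn^2$ elements; and in case \cdi, $q^k\ne1$ for $1\le k\le rn$.
\end{quote}
All algorithms are randomized and succeed with probability at least $2/3$. A
solution of $Ax=b$ is checked by one product, so the solvers are Las Vegas. The
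algorithms for determinants and characteristic polynomials are Monte Carlo.

\smallskip\noindent{\bf Cost measures.}
Time is the number of operations in $\F$, and arithmetic is exact. The notation
$\sO$ hides logarithmic factors, and all constants may depend on $r$. We let
$\omega\le3$ be a feasible exponent for matrix multiplication; numerical values
use $\omega<2.372$~\cite{ADVXXZ}.

\smallskip\noindent{\bf Background work.}
Displacement rank goes back to~\cite{KKM}, and quasi-linear solvers to
Morf~\cite{Morf} and Bitmead and Anderson~\cite{BA}; see~\cite{Pan01}. The cost
$\sO(\alpha^{\omega-1}n)$ was reached in~\cite{BJS}. Our starting point is the
paper of Bostan, Jeannerod, Mouilleron and Schost~\cite{BJMS}, which obtains this
cost for multiplication, inversion and system solving when $M$ and $N$ are
block-diagonal companion matrices. Khichane and Neiger~\cite{KN} recently gave a
deterministic solver for the classical structures. All these results concern a
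single Sylvester or Stein operator.

Operators of higher degree in $M$ and $N$ have been considered as well; see
\cite{KS,Heinig}. The solvers above do not extend to them, because the structure
is not inherited by inverses. For instance, with $\nabla=\nabla_{M,N}$,
\[
\nabla_{N,M}^2(A^{-1})=2A^{-1}\nabla(A)A^{-1}\nabla(A)A^{-1}
-A^{-1}\nabla^2(A)A^{-1},
\]
and this has rank at least $n-\alpha$ if $\nabla(A)$ is nonsingular. Fast
matrix-vector products remain available, so Wiedemann's
algorithm~\cite{Wiedemann} takes time $\sO(\alpha n^2)$.

\smallskip\noindent{\bf Main results.}
The first theorem goes below the quadratic bound with no assumption on the
generator.

\begin{theorem}\label{thm:all}
Assume $\Hyp$ and let $\cL$ be of Cauchy type. Then \textup{\textsf{solve}} and
\textup{\textsf{det}} can be done in time
$\sO\big(\alpha^{\omega-1}\,n^{3-4/(\omega+1)}\big)$.
\end{theorem}

The second is faster, under a condition that concerns only an ordinary
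Cauchy-like matrix.

\begin{theorem}\label{thm:reg}
Assume $\Hyp$, let $\cL$ be of Cauchy type, and suppose that the leading part of
$A$ has rank at least $n-\alpha$. Then \textup{\textsf{solve}} and
\textup{\textsf{det}} can be done in time
$\sO\big(\alpha^{\omega}(n/\alpha)^{2-1/\omega}\big)$.
\end{theorem}

For $\alpha=O(1)$ these costs are $O(n^{1.82})$ and $O(n^{1.58})$. The first is
subquadratic for every $\omega<3$, and the second is $\sO(n^{5/3})$ even with
classical matrix multiplication. Up to logarithms, the second bound never exceeds
$\min(\alpha n^2,n^\omega)$.

\begin{corollary}\label{cor:ex}
Under $\Hyp$, the following can be computed in time $\sO(n^{2-1/\omega})$.
\begin{enumerate}
\item[(a)] For $r=1$ and nodes of Cauchy type, the determinant of
$\big[1/((x_i-y_j)(x_i-\sigma(y_j)))\big]$, and the permanent of the Cauchy
matrix $\big[1/(x_i-y_j)\big]$.
\item[(b)] The determinant of $A=\sum_{k=0}^rT_kD^k$, and $A^{-1}b$ if $A$ is
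nonsingular, where the $T_k$ are Toeplitz, $T_r$ is nonsingular, and $D$ is
$\diag(0,1,\dots,n-1)$ or $\diag(1,q,\dots,q^{n-1})$ with $q$ as in case \cdi.
\end{enumerate}
If $T_r$ is singular, \textup{(b)} holds with the cost
$\sO(n^{3-4/(\omega+1)})$.
\end{corollary}

In cases \csh\ and \cdi, the determinant in (a) is the Izergin--Korepin
determinant, which gives the partition function of the inhomogeneous six-vertex
model with domain wall boundary conditions~\cite{Izergin}.

\smallskip\noindent{\bf Comparison with previous work.}
We know of no earlier subquadratic exact algorithm for any of these problems,
even for $r=\alpha=1$ and generic input.

We use Coppersmith's block version of Wiedemann's
algorithm~\cite{Coppersmith,KV} with structured projections. Such projections
were used by Eberly et al.~\cite{EGGSV} for sparse matrices. They gave the
exponent $2-1/\omega$ for Villard's resultant algorithm~\cite{Villard} and for
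the characteristic polynomial of Toeplitz-like matrices in the work of Karpman,
Pernet, Signargout and Villard~\cite{KPSV}. These two papers are the closest to
ours in method, and the balance of costs that produces this exponent is theirs.
They reach it only for \emph{generic} input, since structured projections can
fail otherwise. For arbitrary input, \cite{KPSV} obtains the minimal polynomial
in time $O(n^{1.86})$. In modular composition, the same difficulty is met by
randomizing the input~\cite{NSSV} or by assuming it generic~\cite{NSSV2}.

The main new point here is that the difficulty disappears in the noncommutative
setting. We reduce Theorem~\ref{thm:reg} to a pair of matrices $(B,Z)$ satisfying
a relation such as $ZB-BZ=I$ up to rank $O(\alpha)$. Lemma~\ref{lem:sat} then
shows that projections of the form $[U,ZU,\dots,Z^{m-1}U]$ succeed for
\emph{every} such pair. The corresponding statement for commuting matrices is
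false. Theorem~\ref{thm:all} needs a different argument, which expresses the
projected resolvent through a single product of polynomial matrices.

\smallskip\noindent{\bf An application.}
Birkhoff interpolation~\cite{LJR} is Hermite interpolation with gaps allowed. The
data are distinct nodes $x_1,\dots,x_s\in\F$, nonempty sets
$E_1,\dots,E_s\subseteq\{0,\dots,r\}$ with $\sum_i|E_i|=n$, and values
$b_{i,k}\in\F$. One seeks $f\in\F[x]$ of degree less than $n$ such that
\[
f^{(k)}(x_i)=b_{i,k}\qquad\text{for } 1\le i\le s,\ k\in E_i .
\]
The problem is \emph{poised} if it has exactly one solution for all values. In
contrast with Hermite interpolation, this depends on the nodes.

\begin{theorem}\label{thm:birk}
Let $r$ be fixed and let $\F$ be as in $\Hyp$. In time $\sO(n^{2-1/\omega})$ one
can decide whether a Birkhoff problem is poised (Monte Carlo) and, if it is,
compute its solution (Las Vegas).
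\end{theorem}

\smallskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} collects the known results that we use.
Section~\ref{sec:family} turns the iterated operator into a first-order relation
for a polynomial matrix, and treats non-diagonal $M$ and $N$.
Section~\ref{sec:pairs} contains the algorithm for pairs $(B,Z)$.
Section~\ref{sec:lin} deduces Theorems~\ref{thm:reg} and~\ref{thm:birk} from it,
and Section~\ref{sec:general} proves Theorem~\ref{thm:all}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\K(B,Y,L)=[Y,BY,\dots,B^{L-1}Y]$ for a block Krylov matrix. Random
elements are drawn uniformly and independently from a set $\RS\subseteq\F$ of
size at least $C_rn^2$. An event holds \emph{with high probability} if it fails
with probability $O(n^2/|\RS|)$. By the Schwartz--Zippel lemma, this applies to
the nonvanishing of a nonzero polynomial of degree $O(n^2)$. Each algorithm
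relies on $O(1)$ such events, and is aborted if it exceeds its time bound.

When $\alpha$ is within a constant factor of $n$, dense linear algebra meets all
our bounds. We may therefore replace $\alpha$ by a constant multiple. We use
freely that polynomial multiplication, Chinese remaindering, multipoint
evaluation, their transposes, and Pad\'e approximation take quasi-linear
time; see~\cite{GG} and~\cite[\S2]{BJMS}.

\subsection{Ordinary displacement structure}

Call a matrix \emph{admissible} if it is block diagonal and its blocks are
companion matrices of pairwise coprime polynomials. Diagonal matrices with
distinct entries are admissible.

\begin{fact}[\cite{BJMS}]\label{fact}
Let $M,N$ be admissible matrices, or transposes of such, of sizes $O(n)$ and with
no common eigenvalue. Given a generator of length $O(\alpha)$ of a possibly
rectangular matrix $C$ for $\nabla_{M,N}$, one can do the following in time
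$\sO(\alpha^{\omega-1}n)$: multiply $C$ or $C^T$ by $O(\alpha)$ vectors; find a
solution of a consistent system $Cx=b$; and, if $C$ is nonsingular, compute a
generator of $C^{-1}$ for $\nabla_{N,M}$. The last two algorithms are Las Vegas
and succeed with high probability.
\end{fact}

The same divide-and-conquer elimination gives $\det C$ within this bound; see
\cite[Ch.~5]{Pan01} and~\cite[\S1]{KPSV}. We count this as part of
Fact~\ref{fact}.

Call $Z$ \emph{split} if it is given as a direct sum of $O(1)$ matrices, each in
Jordan form with blocks of size $O(1)$ and with one block per eigenvalue.

\begin{lemma}\label{lem:kry}
Let $Z\in\F^{n\times n}$ be split, and let $U\in\F^{n\times\beta}$ with
$\beta=O(\alpha)$ and $\beta m=O(n)$. Then $\K(Z,U,m)$ and its transpose can be
multiplied by $O(\alpha)$ vectors in time $\sO(\alpha^{\omega-1}n)$.
\end{lemma}

\begin{proof}
Treat the summands of $Z$ separately. After a change of basis within each block,
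$Z$ is admissible. Order the columns of the Krylov matrix as
$u_1,Zu_1,\dots,Z^{m-1}u_1,u_2,\dots$, and let $N$ be the companion matrix of
$x^{\beta m}-\gamma$, for a random $\gamma$ chosen once. With high probability
$Z$ and $N$ share no eigenvalue. The image of the Krylov matrix under
$\nabla_{Z,N}$ vanishes outside $\beta$ columns, which are read off $U$ and
$Z^mU$. Fact~\ref{fact} applies.
\end{proof}

\subsection{Block Krylov sequences}

We need the block Wiedemann method in a form that allows the Krylov spaces to be
proper subspaces.

\begin{lemma}\label{lem:bw}
Let $B\in\F^{n\times n}$ and $X,Y\in\F^{n\times\mu}$, and let $\mu L=O(n)$.
Suppose that $\cK=\im\K(B,Y,L)$ is invariant under $B$ and that
$\cK'=\im\K(B^T,X,L)$ is invariant under $B^T$. Put $\cN=(\cK')^\perp$. Given
$S_k=X^TB^kY$ for $0\le k\le2L$, the following can be computed in time
$\sO(\mu^\omega L)$, with high probability.
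\begin{enumerate}
\item[(a)] The characteristic polynomial of $B$ acting on $\cK/(\cK\cap\cN)$.
\item[(b)] A vector $w$ such that $b-(B-\lambda I)\K(B,Y,L)w\in\cN$, provided
that $B-\lambda I$ is nonsingular, $b\in\cK$, and the vectors $X^TB^ib$ are known
for $i<L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\sum_jc_jz^j\mapsto\sum_jB^jYc_j$ is a surjection of
$\F[z]$-modules from $\F[z]^\mu$ to $\cK/(\cK\cap\cN)$. The required polynomial
is thus the determinant of a basis of its kernel, made monic. The kernel consists
of the vectors with $\sum_jS_{i+j}c_j=0$ for all $i\ge0$, that is, of the right
generators of the sequence $(S_k)$. By invariance of $\cK$ and $\cK'$, this
sequence has monic left and right matrix generators of degree $L$. In that
situation a basis of the right generators is computed from $2L+1$ terms in time
$\sO(\mu^\omega L)$ by an approximant basis algorithm; see~\cite{GJV,KV}
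or~\cite[Theorem~3.2]{KPSV}. Its determinant costs the same~\cite{LNZ}.

(b) The condition on $w$ is the block Hankel system
\[
\big[S_{i+j+1}-\lambda S_{i+j}\big]_{0\le i,j<L}\;w=\big[X^TB^ib\big]_{0\le i<L}.
\]
It is consistent because $(B-\lambda I)\cK=\cK$. After permuting rows and
columns, its matrix is a $\mu\times\mu$ array of $L\times L$ Hankel matrices. Let
$M$ be the companion matrix of $x^{\mu L}$, and $N$ the transposed companion
matrix of $x^{\mu L}-1$. The image of the array under $\nabla_{M,N}$ is supported
on $\mu$ rows and $\mu$ columns. This gives a generator of length $2\mu$, and
Fact~\ref{fact} applies.
\end{proof}

\section{Transforming iterated displacement operators}\label{sec:family}

\subsection{Reduction to a first-order relation}

To each case we attach an automorphism $\phi$ of $\F[t]$, a derivation $\delta$
of $\F[t]$, and a point $t_0$:
\[
\begin{array}{c|ccc}
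 & \phi & \delta & t_0\\\hline
\cid & \text{identity} & d/dt & 0\\
\csh & \text{identity} & c\,t\,d/dt & 1\\
\cdi & t\mapsto qt & 0 & 1
\end{array}
\]
They act entrywise on matrices. In every case, either $\phi$ is the identity or
$\delta=0$.

\begin{lemma}\label{lem:family}
Assume $\Hyp$ and let $\cL$ be of Cauchy type. There is a polynomial matrix
$A(t)=\sum_{k=0}^rA_kt^k$ with the following properties.
\begin{enumerate}
\item[(i)] $A(t_0)=A$.
\item[(ii)] For explicit $n\times\alpha$ matrices $G_1(t)$, of degree at most
$r$, and $H_1$, constant,
\begin{equation}\label{eq:cov}
M A(t)=\phi(A(t))\,N+\delta(A(t))+G_1(t)H_1^T .
\end{equation}
\item[(iii)] Each $A_k$ and $A_k^T$ can be multiplied by $\alpha$ vectors in time
$\sO(\alpha^{\omega-1}n)$.
\item[(iv)] $A_r$ has the rank of the leading part of $A$, and has an explicit
generator of length $\alpha$ for $\nabla_{M,\sigma^r(N)}$.
\end{enumerate}
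\end{lemma}

\begin{proof}
In case \cid, take $A_k=\nabla_{M,N}^k(A)/k!$. Then
\[
MA_k-(k+1)A_{k+1}-A_kN=0\quad(k<r),\qquad MA_r-A_rN=GH^T/r!,
\]
which gives (i), (ii) and (iv). These equations also provide a generator of
length $\alpha$ of the matrix obtained by stacking $A_0,\dots,A_r$, for an
operator $\nabla_{M',N}$. After a permutation and changes of basis of size $r+1$,
the matrix $M'$ is admissible, with polynomials $(x-x_i)^{r+1}$.
Fact~\ref{fact} gives (iii).

In the other two cases, put $w(y)=1$ for \csh\ and $w(y)=y^{-r}$ for \cdi.
Partial fractions give nonzero constants $\kappa_k$ such that
\[
\prod_{k=0}^r\frac1{x-\sigma^k(y)}=\sum_{k=0}^r\frac{\kappa_k\,w(y)}{x-\sigma^k(y)} .
\]
Let $H_1=w(N)H$ and define $A_k$ by $MA_k-A_k\sigma^k(N)=\kappa_kGH_1^T$. Then
(i) and (iv) follow from~\eqref{eq:entries}, and (iii) from Fact~\ref{fact}.
Since $\sigma^k(N)$ is $N+kcI$ or $q^kN$, multiplying by $t^k$ and summing gives
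(ii).
\end{proof}

\subsection{Reduction to the Cauchy case}

Pan's multiplicative transformations of operators~\cite{Pan90} carry over to our
setting.

\begin{proposition}\label{prop:equiv}
Assume $\Hyp$. Let $M,N\in\F^{n\times n}$ be admissible, and let $\cL(A)$ have
rank at most $\alpha$, where $\cL$ need not be invertible. Then the bound of
Theorem~\ref{thm:all} holds for $A$, and so does that of Theorem~\ref{thm:reg} if
the leading part of $A$ has rank at least $n-\alpha$. Here $A$ is accessed
through $O(1)$ products of $A$ and $A^T$ by $n\times\alpha$ matrices, whose cost
is to be added.
\end{proposition}

\begin{proof}
Choose random nodes $x_i,y_j$. With high probability they define an operator
$\cL'$ of Cauchy type and are not eigenvalues of $M$ or $N$. Chinese remaindering
conjugates $M$ to a single companion matrix. This differs in its last column only
from the companion matrix of $\prod_i(x-x_i)$, which multipoint evaluation
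conjugates to $\diag(x_i)$. We thus have a matrix $W_1$ such that
$W_1MW_1^{-1}-\diag(x_i)$ has rank at most $1$, and such that $W_1^{\pm1}$ and
their transposes are applied in quasi-linear time. Since $W_1$ has displacement
rank at most $1$, its determinant is computed in quasi-linear time too. Define
$W_2$ likewise from $N$ and the $y_j$, and put $A'=W_1AW_2^{-1}$.

Now $\cL(A)$ is a linear combination of the matrices $M^iAN^{r+1-i}$, and a
change of rank one in a matrix changes its $i$th power by rank at most $i$. Hence
$E=\cL'(A')$ differs from $W_1\cL(A)W_2^{-1}$ by a matrix of rank $O(1)$. The
same holds for the leading parts. So $A'$ satisfies the hypotheses of the
theorems for some $\alpha'=\alpha+O(1)$.

It remains to find a generator. With high probability, the product of $E$ by a
random $n\times\alpha'$ matrix spans $\im E$. In time $O(\alpha^{\omega-1}n)$,
extract from it a basis $G'$ that contains an identity submatrix. Then
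$E=G'H'^T$, where $H'^T$ consists of the corresponding rows of $E$ and is found
by one product by $E^T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}, given Theorems~\ref{thm:all}
and~\ref{thm:reg}]
In (a) we have $\alpha=1$, and the leading part is a Cauchy matrix, hence
nonsingular. For the permanent, take case \cid\ and use Borchardt's
identity~\cite{Borchardt}:
\[
\det\big[(x_i-y_j)^{-2}\big]=\det\big[(x_i-y_j)^{-1}\big]\cdot
\operatorname{per}\big[(x_i-y_j)^{-1}\big].
\]

In (b), let $M=N=J$ be the companion matrix of $x^n-1$, and write $\equiv$ for
equality up to rank $O(1)$. We have $JT_k\equiv T_kJ$. If $D=\diag(i)$, the
derivation $\nabla=\nabla_{J,J}$ satisfies $\nabla(D)\equiv-J$ and $\nabla(J)=0$.
Therefore $\nabla^{r+1}(A)\equiv0$ and $\nabla^r(A)\equiv(-1)^rr!\,T_rJ^r$. If
$D=\diag(q^i)$, then $JT_kD^k\equiv q^{-k}T_kD^kJ$. For $\sigma(x)=x/q$ it
follows that $\cL(A)\equiv0$, and that the leading part is congruent to a nonzero
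multiple of $T_rD^rJ^r$. Proposition~\ref{prop:equiv} applies with $\alpha=O(1)$.
\end{proof}

\section{Algorithms for almost skew-commuting pairs}\label{sec:pairs}

In this section $B,Z\in\F^{n\times n}$ and $G,H\in\F^{n\times\alpha}$, with
$1\le\alpha\le n$, satisfy
\begin{equation}\label{eq:rel}
ZB=B(qZ+cI)+dI+GH^T .
\end{equation}
The parameters $(q,c,d)$ are local to this section. They are of one of three
kinds:
\begin{itemize}
\item $(1,0,d)$ with $d\ne0$;
\item $(1,c,0)$ with $c\ne0$;
\item $(q,0,0)$ with $q\ne0$ and $q^k\ne1$ for $1\le k\le n$; here $Z$ must be
nonsingular.
\end{itemize}
We assume that $\F$ has characteristic zero or greater than $n$, and that
$|\RS|/n^2$ exceeds a large enough constant.

\begin{theorem}\label{thm:pairs}
Under these assumptions, suppose that $Z$ is split. One can compute the
characteristic polynomial of $B$ (Monte Carlo), and solve a nonsingular system
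$(B-\lambda I)x=b$ (Las Vegas), using $O((n/\alpha)^{1-1/\omega})$ products of
$B$ or $B^T$ by $n\times\alpha$ matrices and
$\sO(\alpha^\omega(n/\alpha)^{2-1/\omega})$ further operations.
\end{theorem}

We first prove that structured projections succeed, then compute the projected
sequence, and finally deal with the part of the space that the projections miss.

\subsection{The Krylov spaces stabilize early}

\begin{lemma}\label{lem:sat}
Let $1\le m\le n$, $\ell=\lfloor n/(\alpha m)\rfloor+1$ and $L=\ell+m$. Choose
$U\in\F^{n\times\alpha}$ at random, and put $Y=\K(Z,[G\,|\,U],m)$ and
$\cK_a=\im\K(B,Y,a)$. With probability at least $1-n/|\RS|$, the space $\cK_L$ is
invariant under $B$ and contains $\im p(B)$ for some nonzero polynomial $p$ of
degree less than $L$.
\end{lemma}

\begin{proof}
Let $\cP_a$ be the space of polynomials $P=\sum p_{ij}z^ix^j$ with $i<a$ and
$j<m$. We evaluate them in the order $P(B,Z)=\sum p_{ij}B^iZ^j$. Define the
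subspace
\[
\cI_a=\{P\in\cP_a:\ \im P(B,Z)\subseteq\cK_a\}.
\]

\emph{Step 1: $\cI_\ell$ is nonzero.}
We use the classical argument on matrices of maximal rank in a linear
space~\cite{Flanders}. Let $\cK^G$ be spanned by the columns of the $B^iZ^jG$
with $i<\ell$ and $j<m$. For a matrix $W$ with columns $w_1,\dots,w_\alpha$,
define
\[
\Phi_W:\ \cP_\ell^{\,\alpha}\to\F^n/\cK^G,\qquad
(P_1,\dots,P_\alpha)\mapsto\sum_kP_k(B,Z)\,w_k .
\]
This map depends linearly on $W$. Let $\rho\le n$ be its rank when the entries of
$W$ are indeterminates. With probability at least $1-n/|\RS|$, the map $\Phi_U$
has rank $\rho$; assume that it does. Its image is $\cK_\ell/\cK^G$. Since
$\alpha\ell m>n$, its kernel contains some
$\mathbf P=(P_1,\dots,P_\alpha)\ne0$.

We claim that $\Phi_W(\mathbf P)\in\im\Phi_U$ for every $W$. Choose
$\mathbf Q_1,\dots,\mathbf Q_\rho$ whose images form a basis of $\im\Phi_U$, and
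let $\varepsilon$ be an indeterminate. The $\rho+1$ vectors
\[
\Phi_{U+\varepsilon W}(\mathbf Q_1),\ \dots,\
\Phi_{U+\varepsilon W}(\mathbf Q_\rho),\qquad
\varepsilon^{-1}\Phi_{U+\varepsilon W}(\mathbf P)=\Phi_W(\mathbf P)
\]
are dependent over $\F(\varepsilon)$, by the definition of $\rho$. They remain
dependent at $\varepsilon=0$, which proves the claim. Pick $k$ with $P_k\ne0$,
and apply the claim to all $W$ supported on column $k$. This gives
$P_k\in\cI_\ell$.

\emph{Step 2: $\cI_a$ is stable under multiplication by $B$ on both sides.}
Let $P\in\cI_a$. Multiplying on the left by $B$ shows that $zP\in\cI_{a+1}$. For
the right side, induction on $j$ in~\eqref{eq:rel} gives
\[
Z^jB=B(qZ+cI)^j+d\,j\,Z^{j-1}+E_j,
\]
where the columns of $E_j$ lie in the span of those of $G,ZG,\dots,Z^{j-1}G$.
(Recall that $d\ne0$ only if $(q,c)=(1,0)$.) Put
\[
P^+=z\,P(z,qx+c)+d\,\frac{\partial P}{\partial x}.
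\]
Then the columns of $P(B,Z)B-P^+(B,Z)$ lie in $\cK_a$. So do those of $P(B,Z)B$.
Hence $P^+\in\cI_{a+1}$.

\emph{Step 3: eliminating $x$.}
We take commutators, as in the usual proof that the Weyl algebra is simple. Let
$P=\sum_{j\le e}p_j(z)x^j\in\cI_a$ with $p_e\ne0$ and $1\le e<m$. The polynomial
$P^+-q^ezP$ lies in $\cI_{a+1}$. For the three kinds of parameters it equals,
respectively,
\[
d\,\frac{\partial P}{\partial x},\qquad
z\big(P(z,x+c)-P(z,x)\big),\qquad
z\sum_{j<e}(q^j-q^e)\,p_j(z)\,x^j .
\]
Each of these has degree less than $e$ in $x$. The first two are nonzero because
$e\ne0$ in $\F$. The third is nonzero unless $P=p_e(z)x^e$.

Start from a nonzero element of $\cI_\ell$ and repeat this at most $m-1$ times.
We reach a nonzero $p(z)x^e\in\cI_L$, where $e=0$ or $Z$ is nonsingular. Thus
$\im p(B)=\im p(B)Z^e\subseteq\cK_L$, and $\deg p<L$.

\emph{Step 4: invariance.}
Write $z^L=pf+g$ with $\deg g<L$. The columns of $B^LY=p(B)f(B)Y+g(B)Y$ lie in
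$\cK_L$. Hence $B\cK_L\subseteq\cK_L$.
\end{proof}

The lemma fails for $(q,c,d)=(1,0,0)$. Take $B=Z$ diagonal with distinct entries,
$\alpha=1$ and $G=0$. A random $U$ is a cyclic vector for $B$, whereas $\cK_L$
has dimension less than $L+m$.

Transposing~\eqref{eq:rel} gives
$Z^TB^T=B^T(q^{-1}Z^T-q^{-1}cI)-q^{-1}dI-q^{-1}HG^T$, which is of the same kind.
The lemma therefore also applies to $B^T$ and $X=\K(Z^T,[H\,|\,V],m)$, for a
random $V\in\F^{n\times\alpha}$.

\subsection{Computing the projected sequence}

\begin{lemma}\label{lem:seq}
Let $Z$ be split, let $X,Y$ be as above, and let $\alpha m=O(n)$. The matrices
$S_k=X^TB^kY$ for $0\le k\le2L$ can be computed using $O(L)$ products of $B^T$ by
$n\times\alpha$ matrices and $\sO(\alpha^{\omega-1}nL+\alpha^\omega m^2L)$
further operations.
\end{lemma}

\begin{proof}
Induction on $k$ in~\eqref{eq:rel} gives
\begin{equation}\label{eq:pow}
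ZB^k=B^k(q^kZ+kcI)+kd\,B^{k-1}+\sum_{i<k}q^i\,B^iGH^TB^{k-1-i}.
\end{equation}
Let $S_k^{s,j}=[H\,|\,V]^TZ^sB^kZ^j[G\,|\,U]$. For $s,j<m$, these are the
$2\alpha\times2\alpha$ blocks of $S_k$. First compute $(B^T)^k[H\,|\,V]$ for
$k\le2L$. Lemma~\ref{lem:kry} then gives all $S_k^{0,j}$ with $j\le2m-2$ in time
$\sO(\alpha^{\omega-1}nL)$.

With $J=\diag(I_\alpha,0)$ we have $GH^T=[G\,|\,U]\,J\,[H\,|\,V]^T$,
so~\eqref{eq:pow} implies
\begin{equation}\label{eq:rec}
S_k^{s+1,j}=q^kS_k^{s,j+1}+kc\,S_k^{s,j}+kd\,S_{k-1}^{s,j}
+\sum_{i<k}q^i\,S_i^{s,0}\,J\,S_{k-1-i}^{0,j}.
\end{equation}
By induction on $s$, this yields all blocks with $s<m$ and $s+j\le2m-2$. For
fixed $(s,j)$, the sums in~\eqref{eq:rec} for all $k\le2L$ are coefficients of a
single product of polynomial matrices of size $2\alpha$ and degree $2L$. Each of
these $O(m^2)$ products takes time $\sO(\alpha^\omega L)$.
\end{proof}

\subsection{Systems and characteristic polynomials}

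\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
Algorithm \textsf{solve\_pair}$(B,Z,G,H,\lambda,b)$

\medskip
\emph{Input:} matrices as in Theorem~\ref{thm:pairs}, with $B-\lambda I$
nonsingular, and $b\in\F^n$.\\
\emph{Output:} $(B-\lambda I)^{-1}b$, or ``failure''.

\begin{enumerate}\setlength{\itemsep}{0pt}
\item Append $b$ to $G$ and a zero column to $H$, and increase $\alpha$ by one.
\item Put $m:=\lceil(n/\alpha)^{1/\omega}\rceil$ and
$L:=\lfloor n/(\alpha m)\rfloor+1+m$. Choose $U,V$ at random.
\item Compute $S_0,\dots,S_{2L}$ by Lemma~\ref{lem:seq}.
\item Compute $w$ by Lemma~\ref{lem:bw}(b). Put $x_0:=\K(B,Y,L)w$ and
$b_1:=b-(B-\lambda I)x_0$.
\item Solve $(B-\lambda I)x_1=b_1$ by Wiedemann's algorithm with degree bound
$L$.
\item Return $x_0+x_1$ if it is a solution, and ``failure'' otherwise.
\end{enumerate}
\end{minipage}}
\caption{Algorithm \textsf{solve\_pair}.}\label{fig:pair}
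\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Take $m$ and $L$ as in Figure~\ref{fig:pair}, and put $\nu=n/\alpha$ and
$\mu=2\alpha m$. Since $\omega\ge2$, we have $m^2=O(\nu)$. Hence
$L=O(\nu^{1-1/\omega})$ and $\mu L=O(n)$. The quantities $\alpha^{\omega-1}nL$,
$\alpha^\omega m^2L$ and $\mu^\omega L$ are all
$O(\alpha^\omega\nu^{2-1/\omega})$.

By Lemma~\ref{lem:sat} and its transpose, the hypotheses of Lemma~\ref{lem:bw}
hold with high probability. Moreover, there are nonzero polynomials $p,\bar p$ of
degree less than $L$ with $\im p(B)\subseteq\cK$ and
$\im\bar p(B^T)\subseteq\cK'$. Taking orthogonal complements in the second
inclusion, we find that
\begin{equation}\label{eq:kill}
p(B)\text{ annihilates }\F^n/\cK
\qquad\text{and}\qquad
\bar p(B)\text{ annihilates }\cN .
\end{equation}

\emph{Solving.}
As $b$ is a column of $Y$, it lies in $\cK$, and $X^TB^ib$ is a column of $S_i$.
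So Lemma~\ref{lem:bw}(b) applies. Horner's rule gives $x_0$ with $L$ products of
$B$ and of $Y$ by a vector. The residual $b_1$ lies in $\cN$. By~\eqref{eq:kill},
its minimal polynomial $f$ with respect to $B$ has degree less than $L$. With
high probability, $f$ is recovered from $2L$ terms of a random scalar projection
of the sequence $(B^ib_1)$~\cite{Wiedemann}. Since $\lambda$ is not an
eigenvalue, $f(\lambda)\ne0$. Write $f=f(\lambda)+(z-\lambda)g$. Then
$x_1=-g(B)b_1/f(\lambda)$, which costs $O(L)$ more products by $B$.

\emph{Characteristic polynomial.}
Lemma~\ref{lem:bw}(a) gives a factor $\chi_0$ of the characteristic polynomial.
The cofactor $\psi$ is the product of the characteristic polynomials of $B$ on
$\F^n/\cK$ and on $\cK\cap\cN$. By~\eqref{eq:kill}, $\psi$ has fewer than $2L$
distinct roots. The power sums of its roots, counted with multiplicity, therefore
satisfy a linear recurrence of order less than $2L$.

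We compute $\tr B^k$ for $1\le k\le\min(n,4L)$. If $q=1$, multiply~\eqref{eq:rel}
by $B^k$ and take traces:
\[
c\,\tr B^{k+1}+d\,\tr B^k=-\tr(H^TB^kG).
\]
Exactly one of $c$ and $d$ is nonzero, so this determines the traces. If
$q\ne1$, multiply~\eqref{eq:pow} by $Z^{-1}$ and take traces:
\[
(1-q^k)\tr B^k=\sum_{i<k}q^i\tr\big(H^TB^{k-1-i}\,Z^{-1}B^iG\big).
\]
The right-hand sides are the coefficients of a sum of $\alpha n$ products of
polynomials of degree $O(L)$. In both cases we need $O(L)$ products by $B$ or
$B^T$ and $\sO(\alpha nL)$ further operations.

Subtracting the power sums of $\chi_0$ gives those of $\psi$ up to order
$\min(n,4L)$. If $4L<n$, Pad\'e approximation finds their recurrence and extends
them to order $n$. As the characteristic is zero or greater than $n$, the
conversions between polynomials and power sums take quasi-linear
time~\cite{BFSS}. We obtain $\psi$, and return $\chi_0\psi$.
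\end{proof}

\section{Linearization}\label{sec:lin}

\subsection{From polynomial matrices to pairs}

We use Fuhrmann's polynomial model~\cite{Fuhrmann}. Let
$A(t)\in\F[t]^{n\times n}$ have nonzero determinant, and let $\cV$ be the space
of all $y\in\F[t]^n$ such that $A(t)^{-1}y$ is strictly proper, that is, vanishes
at infinity. Every $y\in\F[t]^n$ decomposes uniquely as
$y=A(t)\quo(y)+\rem(y)$, where $\quo(y)$ is the polynomial part of $A(t)^{-1}y$
and $\rem(y)\in\cV$. For $y\in\cV$, the vector $\xi(y)=\quo(ty)$ is constant.
Define $B:\cV\to\cV$ by
\begin{equation}\label{eq:B}
By=\rem(ty)=ty-A(t)\,\xi(y).
\end{equation}
This is multiplication by $t$ on $\F[t]^n/A(t)\F[t]^n$. Its characteristic
polynomial is therefore $\det A(t)$, made monic.

\begin{lemma}\label{lem:lin}
\textup{(a)} Let $b\in\F^n$ and $\lambda\in\F$. If $(B-\lambda I)y=\rem(b)$, then
$x=\quo(b)|_{t=\lambda}-\xi(y)$ satisfies $A(\lambda)x=b$.

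\textup{(b)} Let $\cZ$ be an $\F$-linear endomorphism of $\F[t]^n$ that preserves
$\cV$. Suppose that, for all $y\in\F[t]^n$ and $\xi\in\F^n$,
\[
\cZ(ty)=t\,(q'\cZ y+c'y)+d'y,\qquad
\cZ(A(t)\xi)=A(t)N\xi+G_1(t)H_1^T\xi,
\]
with $N,H_1$ constant and $G_1(t)$ polynomial. Then $Z=\cZ|_{\cV}$ satisfies
\[
ZBy=B(q'Z+c'I)y+d'y-\rem(G_1(t))\,H_1^T\xi(y)\qquad(y\in\cV).
\]
\end{lemma}

\begin{proof}
For (a), evaluate $(t-\lambda)y-A(t)\xi(y)=b-A(t)\quo(b)$ at $t=\lambda$. For
(b), apply $\cZ$ to~\eqref{eq:B}. This gives
\[
ZBy=t\,(q'Z+c'I)y+d'y-A(t)N\xi(y)-G_1(t)H_1^T\xi(y).
\]
Now apply $\rem$, which fixes $ZBy$ and $y$ and annihilates the third term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

\paragraph{Step 1: making the leading coefficient nonsingular.}
Take $A(t)$ from Lemma~\ref{lem:family}, so that $A_r$ has rank at least
$n-\alpha$. Choose $E_1,E_2\in\F^{n\times\alpha}$ at random, put
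$f=(t-t_0)t^{r-1}$, and replace $A(t)$ by $A(t)+fE_1E_2^T$. This leaves $A(t_0)$
unchanged. Relation~\eqref{eq:cov} still holds, with $3\alpha$ columns in $G_1$
and $H_1$, since its last term increases by
\[
\big(fME_1-\delta(f)E_1\big)E_2^T-\phi(f)\,E_1(NE_2)^T .
\]
The new leading coefficient, still written $A_r$, is nonsingular for some choice
of $E_1,E_2$, and so with high probability. It has a generator of length
$3\alpha$ for $\nabla_{M,\sigma^r(N)}$. Fact~\ref{fact} gives $\det A_r$ and a
generator of $A_r^{-1}$.

\paragraph{Step 2: the pair.}
Now $\cV$ is the space of vectors of degree less than $r$. It has dimension $rn$,
and $\xi(y)=A_r^{-1}y_{r-1}$, where $y_{r-1}$ is the coefficient of $t^{r-1}$.
By~\eqref{eq:B}, both $B$ and $B^T$ can be multiplied by $\alpha$ vectors in time
$\sO(\alpha^{\omega-1}n)$. Put
\[
\cZ y=\phi^{-1}(My)-\delta(y).
\]
This map preserves $\cV$. Since $\phi$ is the identity or $\delta=0$,
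relation~\eqref{eq:cov} gives
$\cZ(A(t)\xi)=A(t)N\xi+\phi^{-1}(G_1(t))H_1^T\xi$. The other identity in
Lemma~\ref{lem:lin}(b) holds with
\[
(q',c',d')=(1,0,-1),\quad(1,-c,0),\quad(1/q,0,0)
\]
in cases \cid, \csh, \cdi\ respectively. We obtain a relation~\eqref{eq:rel}
whose last term has a factorization with $3\alpha$ columns, computed in time
$\sO(\alpha^{\omega-1}n)$.

In case \cid, after scaling the basis, $Z$ has one Jordan block of size $r$ for
each $x_i$. In the other cases it is the direct sum, over $0\le k<r$, of the
matrices $M-kcI$ or $q^{-k}M$. So $Z$ is split, and it is nonsingular in case
\cdi.

\paragraph{Step 3: conclusion.}
By $\Hyp$, Theorem~\ref{thm:pairs} applies in dimension $rn$. The products by $B$
and $B^T$ cost $\sO((n/\alpha)^{1-1/\omega}\alpha^{\omega-1}n)$ in total, which
equals the claimed bound. We get $\det A=\det(A_r)\det(t_0I-B)$, and
Lemma~\ref{lem:lin}(a) with $\lambda=t_0$ gives $A^{-1}b$. \qed

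\subsection{Proof of Theorem~\ref{thm:birk}}

Here the coefficient of $t^r$ may have large corank, so we construct the pair
directly. That conditions on derivatives give rise to matrices with $ZB-BZ-I$ of
rank one is known from Wilson's work on Calogero--Moser spaces~\cite{Wilson}. We
need a version in which $B$ can be applied in quasi-linear time.

For $f\in\F[x]$, let $\Lambda(f)\in\F[t]^n$ have the entries
\[
\Lambda(f)_{i,k}=\Big(\Big(\frac{d}{dx}+t\Big)^kf\Big)(x_i)
=\sum_j\binom kj t^{k-j}f^{(j)}(x_i),\qquad k\in E_i .
\]
Let $A(t)$ be the matrix of $\Lambda$ on polynomials of degree less than $n$. The
Birkhoff problem is the system $A(0)f=b$.

\paragraph{Step 1: the space $\cV$ is a sum of local spaces.}
Put $e_i=|E_i|$. For $j\ge0$, let $c_{i,j}$ be the column
$\big(\binom kj t^{k-j}\big)_{k\in E_i}$, and let
$T_i(t)=[c_{i,0},\dots,c_{i,e_i-1}]$. Then
\[
T_i(t)=\diag(t^k)_{k\in E_i}\;T_i(1)\;\diag(t^{-j})_{j<e_i}.
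\]
The matrix $T_i(1)$ evaluates a basis of the polynomials of degree less than
$e_i$ at $e_i$ distinct points, so it is nonsingular. For $j<e_i$, the vector
$T_i^{-1}c_{i,j}$ is a unit vector. For $j\ge e_i$, its entry of index $j'<e_i$
is a constant times $t^{j'-j}$, so it is strictly proper. With
$T=\diag(T_1,\dots,T_s)$, this gives
\begin{equation}\label{eq:herm}
T(t)^{-1}A(t)=\Omega+O(1/t),
\end{equation}
where $\Omega$ maps $f$ to $(f^{(j)}(x_i))_{i\le s,\,j<e_i}$. This is a Hermite
interpolation matrix, so it is nonsingular.

By~\eqref{eq:herm}, $\det A(t)\ne0$, and $A(t)^{-1}y$ is strictly proper exactly
when $T^{-1}y$ is. Hence $\cV=\bigoplus_i\cV_i$, where $\cV_i$ consists of the
$y\in\F[t]^{e_i}$ with $T_i^{-1}y$ strictly proper. Such vectors have degree less
than $r$. So $\dim\cV\le rn$, and a basis of each $\cV_i$ is found in time
$O(1)$.

\paragraph{Step 2: the pair.}
Let $M$ be diagonal with entry $x_i$ in position $(i,k)$, and put $\cZ=M+d/dt$.
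Since $dc_{i,j}/dt=(j+1)c_{i,j+1}$, the matrix $T_i^{-1}T_i'$ has no pole at
infinity. If $y=T_i\eta$ with $\eta$ strictly proper, then
$T_i^{-1}y'=\eta'+T_i^{-1}T_i'\eta$ is strictly proper as well. So $\cZ$
preserves $\cV_i$, on which it acts as $x_i$ plus a nilpotent map. Choosing a
Jordan basis in each $\cV_i$ makes $Z$ split.

We have $\cZ(ty)=t\cZ y+y$, and Leibniz's rule gives
$\Lambda(xf)=\cZ\Lambda(f)$. Let $N$ be the companion matrix of
$\Pi=\prod_i(x-x_i)^{e_i}$. If $\deg f<n$ and $f_{n-1}$ is the coefficient of
$x^{n-1}$, then $xf=Nf+f_{n-1}\Pi$. Therefore
\[
\cZ(A(t)f)=A(t)Nf+\Lambda(\Pi)\,f_{n-1}.
\]
Lemma~\ref{lem:lin}(b) gives~\eqref{eq:rel} with parameters $(1,0,1)$ and
$\alpha=1$.

\paragraph{Step 3: cost.}
By~\eqref{eq:herm}, $\xi(y)$ is $\Omega^{-1}$ times the value at infinity of
$tT^{-1}y$. So $B$ is built from $\Omega^{-1}$, the map
$f\mapsto(f^{(j)}(x_i))_{i\le s,\,j\le r}$, and block-diagonal maps with blocks
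of size $O(1)$. Both $B$ and $B^T$ are thus applied in time $\sO(n)$.

Next let $y\in\F[t]^n$ have degree $O(1)$. If $T^{-1}y$ has leading term $t^kw$
with $k\ge0$, then subtracting $t^kA(t)\Omega^{-1}w$ from $y$ lowers $k$. After
$O(1)$ such steps we have $\quo(y)$ and $\rem(y)$, in time $\sO(n)$. We apply
this to $b$ and to $\Lambda(\Pi)$.

If $\cV=0$, the problem is poised and its solution is $\quo(b)|_{t=0}$. Otherwise
it is poised exactly when $\det B\ne0$. Theorem~\ref{thm:pairs} decides this,
and with Lemma~\ref{lem:lin}(a) for $\lambda=0$ it gives the solution. The total
time is $\sO(n^{2-1/\omega})$. \qed

\section{Algorithms for an arbitrary leading part}\label{sec:general}

We finally prove Theorem~\ref{thm:all}. Since $A_r$ cannot be inverted, we take
powers of a preconditioned $A(t)$ and keep $t$ as a second variable. Put
\[
m=\big\lceil n^{2/(\omega+1)}\big\rceil,\qquad L=\lceil n/m\rceil ,
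\]
so that $L\le m\le n$.

\subsection{Preconditioning}

Let $C=[1/(y_i-x_j)]$, so that $NC-CM=\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is
the all-ones vector. Choose random diagonal matrices $D_1,D_2$ and random vectors
$u,v$. With $A(t)$ from Lemma~\ref{lem:family}, put
\[
B(t)=D_1A(t)D_2C,\qquad B=B(t_0),\qquad Y=\K(M,u,m),\qquad X=\K(M,v,m).
\]
Diagonal matrices commute, so~\eqref{eq:cov} gives
\begin{equation}\label{eq:covB}
MB(t)=\phi(B(t))\,M+\delta(B(t))+G_2(t)H_2^T,
\end{equation}
where $G_2=D_1[\,G_1(t)\mid\phi(A(t))D_2\mathbf 1\,]$ and
$H_2=[\,C^TD_2H_1\mid\mathbf 1\,]$ have $\alpha+1$ columns. The next lemma adapts
the diagonal preconditioning of~\cite{EGGSV} to our projections.

\begin{lemma}\label{lem:pre}
If $A$ is nonsingular then, with high probability, $B$ is nonsingular and both
$\K(B,Y,L)$ and $\K(B^T,X,L)$ have rank $n$.
\end{lemma}

\begin{proof}
Let $A'=AD_2C$. All minors of $C$ are nonzero, and the first $k$ rows of $A$ are
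independent. By the Cauchy--Binet formula, the $k$th leading principal minor of
$A'$ is a nonzero polynomial of degree $k$ in the entries of $D_2$. With high
probability none of these minors vanishes, and $D_1$ is nonsingular.

We claim that, for any $A'$ of order $n\le mL$ with nonzero leading principal
minors, $\K(D_1A',Y,L)$ has rank $n$ when the entries of $D_1$ and $u$ are
indeterminates. If $n\le m$, the scaled Vandermonde matrix $Y$ already has rank
$n$. Otherwise we use induction on $L$. Set the last $m$ entries of $D_1$ to
zero, and split all indices into the first $n-m$ and the last $m$. The last block
row of $B=D_1A'$ vanishes, so
\[
\K(B,Y,L)=\begin{bmatrix}
Y_1&\K(B_{11},\,B_{11}Y_1+B_{12}Y_2,\,L-1)\\ Y_2&0\end{bmatrix}.
\]
The square block $Y_2$ is nonsingular. When the last $m$ entries of $u$ are set
to zero, the upper right block becomes $B_{11}\K(B_{11},Y_1,L-1)$. This has rank
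$n-m$ by induction, as $B_{11}$ is nonsingular. The upper right block therefore
has rank $n-m$ before this specialization as well, which proves the claim.

For the transpose, $\K(B^T,X,L)=D_1^{-1}\K\big(D_1A'^T,\K(M,D_1v,m),L\big)$, and
the claim applies to $A'^T$. In both cases the minors of order $n$ have degree at
most $nL$ in the entries of $D_1,u,v$, so the ranks are attained with high
probability.
\end{proof}

\subsection{Computing the projected sequence}

\begin{lemma}\label{lem:seq2}
The matrices $S_k=X^TB^kY$ for $0\le k\le2L$ can be computed in time
$\sO(\alpha^{\omega-1}nL^2+\alpha m^\omega L)$.
\end{lemma}

\begin{proof}
We work modulo $z^{2L+1}$, where $z$ is a new variable that is fixed by $\phi$
and annihilated by $\delta$. Let $R=(I-zB(t))^{-1}$. The entry $(s,s')$ of
$\sum_kS_kz^k$ is the value at $t=t_0$ of $v^TM^sRM^{s'}u$, for $0\le s,s'<m$.

\emph{Step 1: a product formula.}
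For a matrix $\Phi$ with $n$ columns, put $\cT(\Phi)=\phi(\Phi)M+\delta(\Phi)$.
By~\eqref{eq:covB}, $MR^{-1}=\cT(R^{-1})-zG_2H_2^T$. Multiply by $\phi(R)$ on the
left and by $R$ on the right. Using $\delta(R)=-R\,\delta(R^{-1})R$, and the fact
that $\phi$ is the identity or $\delta=0$, we get
\[
MR=\cT(R)+R_1R_2,\qquad R_1=z\,\phi(R)G_2,\qquad R_2=H_2^TR .
\]
Left multiplication by $M$ commutes with $\cT$. By induction on $s$,
\begin{equation}\label{eq:MsR}
M^sR=\cT^s(R)+\sum_{i<s}\cT^{s-1-i}(M^iR_1R_2).
\end{equation}
In case \cdi\ we have $\cT^e(\Phi R_2)=\phi^e(\Phi)\,\cT^e(R_2)$. In the other
cases Leibniz's rule gives
$\cT^e(\Phi R_2)=\sum_{j+p=e}\binom ej\delta^j(\Phi)\,\cT^p(R_2)$.

Define the rows $\lambda_i=v^TM^iR_1$, the columns $\pi_i=R_2M^iu$, and the
scalars $\rho_i=v^TRM^iu$. Collecting the terms of~\eqref{eq:MsR} that contain
$\cT^p(R_2)$, we obtain
\begin{equation}\label{eq:prod}
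v^TM^sRM^{s'}u=v^T\cT^s(R)M^{s'}u+\sum_{p<s}a_{s,p}\,b_{p,s'},
\end{equation}
where $b_{p,s'}=\cT^p(R_2)M^{s'}u$. Explicitly, in case \cdi,
\[
a_{s,p}=\phi^p(\lambda_{s-1-p}),\qquad b_{p,s'}=\phi^p(\pi_{p+s'}),
\]
and in the other cases
\begin{equation}\label{eq:ab}
a_{s,p}=\sum_{j=0}^{s-1-p}\binom{p+j}{j}\delta^j(\lambda_{s-1-p-j}),\qquad
b_{p,s'}=\sum_{j=0}^{p}\binom pj\delta^j(\pi_{p+s'-j}).
\end{equation}
The first term on the right of~\eqref{eq:prod} is given by the formula for
$b_{s,s'}$, with $\rho$ in place of $\pi$.

\emph{Step 2: computing $\lambda_i$, $\pi_i$ and $\rho_i$ for $i<2m$.}
The matrices $\phi(B(t))^kG_2$ and $[H_2\,|\,v]^TB(t)^k$, for $k\le2L$, have
degree $O(L)$ in $t$. Passing from $k$ to $k+1$ multiplies the $r+1$ coefficients
of $B(t)$, or their transposes, by $O(\alpha L)$ vectors. By
Lemma~\ref{lem:family}(iii), all these matrices are found in time
$\sO(\alpha^{\omega-1}nL^2)$. They contain $O(\alpha L^2)$ vectors of $\F^n$. One
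transposed multipoint evaluation for each of them gives the $\lambda_i$, $\pi_i$
and $\rho_i$, in time $\sO(\alpha nL^2)$.

\emph{Step 3: specializing at $t_0$.}
Taking coefficients in $z$, we now have $O(\alpha mL)$ polynomials
$f=\sum_kf_kt^k$ of degree $O(L)$. For each of them and all $j<m$, we need
$\delta^j(f)(t_0)$ or $\phi^j(f)(t_0)$. In cases \cid, \csh\ and \cdi, these
values are
\[
j!\,f_j,\qquad \sum_kf_k\,(ck)^j,\qquad f(q^j).
\]
They are obtained in time $\sO(m)$ for each $f$, the last two by transposed and
ordinary multipoint evaluation.

It remains to form the sums~\eqref{eq:ab}. Expand the binomial coefficients into
factorials, which are invertible by $\Hyp$. For fixed $s-1-p$, the first sums for
all $p$ are then a product by a diagonally scaled Hankel matrix of size at most
$m$. For fixed $p+s'$, the second sums are a product by a diagonally scaled
Toeplitz matrix. There are $O(\alpha mL)$ such products. The whole step takes
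time $\sO(\alpha m^2L)$.

\emph{Step 4: the product.}
Set $a_{s,p}=0$ for $p\ge s$. At $t=t_0$, the sums in~\eqref{eq:prod} are the
entries of the product of an $m\times(\alpha+1)m$ matrix by an
$(\alpha+1)m\times m$ matrix over $\F[z]/(z^{2L+1})$. This takes time
$\sO(\alpha m^\omega L)$.
\end{proof}

\subsection{Solving linear systems and computing determinants}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Suppose first that $A$ is nonsingular. By Lemma~\ref{lem:pre}, with high
probability Lemma~\ref{lem:bw} applies with $\mu=m$, $\cK=\F^n$ and $\cN=0$. Its
input is provided by Lemma~\ref{lem:seq2}. Part (a) gives $\det B$, hence
$\det A=\det B/\det(D_1D_2C)$, where $\det C$ comes from Fact~\ref{fact}. Part
(b) with $\lambda=0$, together with $O(L)$ products of $B$, $X^T$ and $Y$ by
vectors, gives $B^{-1}D_1b$. Then $A^{-1}b=D_2C\,B^{-1}D_1b$, and we check this
by one product by $A$. Since $L^2$ and $m^{\omega-1}$ are both
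$O(n^{2(\omega-1)/(\omega+1)})$, the total time is
\[
\sO\big(\alpha^{\omega-1}nL^2+\alpha m^{\omega-1}n\big)
\subseteq\sO\big(\alpha^{\omega-1}n^{3-4/(\omega+1)}\big).
\]

For the determinant of an arbitrary $A$, first run this solver on a random
right-hand side. If $A$ is nonsingular, it succeeds with high probability, and we
compute $\det A$ as above. If $A$ is singular, the system is inconsistent with
probability at least $1-1/|\RS|$, and then no answer passes the check. So we
return $0$ whenever the solver fails.
\end{proof}

\end{document}
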